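\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,mathtools,booktabs}
\newcommand{\Paragraph}[1]{\par\addvspace{2pt}\noindent\textbf{#1.}}
\newcommand{\Discussion}[2]{\par\addvspace{3pt}\noindent\textbf{\textit{Discussion}~#1: #2.}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\kp}{\kappa_{\mathrm{prune}}}
\newcommand{\kc}{\kappa_{\mathrm{cap}}}
\newcommand{\ks}{\kappa_{\mathrm{SNG}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A Plateau Below the Summit: On the Exact Exponent of Graph-Based Vector Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graph-based vector indexes answer queries by running beam search on a pruned proximity graph. Recent work argues that, when the dimension is proportional to $\log N$, holding recall fixed costs $N^c$ distance computations for some $0<c<1$. The supporting proofs bound the cost only from below, and they leave $c$ unknown.

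We determine $c$ for uniform data on a sphere. The result covers the exact Sparse Neighborhood Graph (SNG), SNG under every degree cap, and Vamana and nearest-neighbor graphs under an explicit range of caps. We prove matching upper and lower bounds for ordinary beam search from a single entry point, and we show that recall jumps from zero to one at an explicit beam width. No other search order, even with restarts, needs polynomially fewer steps. For the exact SNG the exponent has a closed form; for example, $c\approx0.288$ in dimension $\log_2N$. The cost is polynomially sublinear exactly when the cap grows polynomially in $N$: a cap of $N^{o(1)}$ forces a cost of $N^{1-o(1)}$.
\end{abstract}
\maketitle

\section{Introduction}

Vector databases retrieve the stored embeddings that lie closest to a query. Many of them do so by walking a graph built over the data, so the cost of this walk determines how well they scale.

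\Paragraph{Graph-based Indexes}
An index such as HNSW~\cite{hnsw}, NSG~\cite{nsg}, or Vamana~\cite{diskann} links each vector to nearby vectors and prunes links that point in similar directions. Their pruning rules descend from the Sparse Neighborhood Graph (SNG)~\cite{am}. Queries run beam search, and the user widens the beam until recall meets a target.

\Paragraph{The Sublinear Power Law}
Faghfoor Maghrebi, Eslami, and Dayan~\cite{source} observed that the cost at fixed recall grows like $N^c$. For uniform data of dimension $d=\Theta(\log N)$, they argue that exact and bounded-degree SNG cost $N^{\Theta(1)}$. Their argument shows that a node either has polynomial degree or resembles a node of a nearest-neighbor graph. It gives neither the value of $c$ nor an upper bound with $c<1$. We therefore ask: \emph{what is the exponent?}

\Paragraph{What Is Known}
The sharpest results are due to Lu~\cite{lu} and concern unpruned graphs. For $d=\Theta(\log N)$, Lu finds the degree at which greedy search succeeds from every entry. SNG lies polynomially below that degree. For lower degrees, Lu finds the exact cost when $\sqrt{\log N}\ll d\ll\log N$ and the degree is at least $(4/3)^{d/2}$, and attains it with independent restarts. In that regime the cost is $N^{o(1)}$, so there is no power law.

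\Paragraph{Core Contribution: The Exact Exponent}
Theorem~\ref{thm:main} gives the exponent for every constant ratio $d/\log N$. It goes beyond the exact cost in~\cite{lu} in four ways. (1)~It holds in the regime of the power law. (2)~It covers pruned graphs. (3)~It covers all smaller degrees. (4)~Its upper bound is attained by unmodified beam search. The last point is the main difficulty, because the nodes that beam search expands form a single connected cluster, and we must show that they are nevertheless as useful as independent samples (Section~\ref{sec:theory}).

\Paragraph{Additional Contribution: A Closed Form}
In general, the exponent is the value of a one-dimensional path problem. We solve this problem for the exact SNG and the denser indexes we cover (Section~\ref{sec:model}).

\section{Background}

This section defines the indexes and the search procedure and reviews earlier analyses.

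\Paragraph{SNG and Vamana}
Fix $\alpha\in[1,\infty]$ and a degree cap $M$. A point $r$ \emph{occludes} a location $y$ at a node $u$ if $|u-r|<|u-y|$ and $\alpha|r-y|<|u-y|$. In the \emph{$(\alpha,M)$-index}, each node $u$ scans all other points by increasing distance. It keeps a point as an out-neighbor unless a previously kept point occludes it, and it stops after keeping $M$ points. The choice $\alpha=1$ gives SNG, which is \emph{exact} when $M=N$. The choice $1<\alpha<\infty$ gives Vamana's rule, and $\alpha=\infty$ gives the $M$-nearest-neighbor graph.

\Paragraph{Beam Search}
A node is \emph{discovered} when its distance to the query is first computed, and $\dc$ is the number of discovered nodes. \emph{Expanding} a discovered node discovers its out-neighbors. A \emph{traversal} starts by discovering an entry point. In each step it either expands a new node or \emph{restarts} by discovering a new node chosen by its label. Its choices may depend on everything it has seen.

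\emph{Best-first search} never restarts and always expands the unexpanded discovered node closest to the query. Beam search of width $L$ is best-first search stopped as soon as the $L$ closest discovered nodes have all been expanded~\cite{adaptive}. It returns the $k\le L$ closest discovered nodes. \emph{Recall} is the fraction of the true $k$ nearest neighbors among them, and it is nondecreasing in $L$.

\Paragraph{Unpruned Graphs on Random Data}
Laarhoven~\cite{laarhoven} analyzes greedy walks with restarts for $d\gg\log N$. For $\log\log N\ll d\ll\log N$, Prokhorenkova and Shekhovtsov~\cite{ps} bound the cost of beam search by $(27/16+o(1))^{d/2}$ on a threshold graph with added long edges. Their beam is wide enough to hold an entire connected neighborhood of the query. Lu's greedy threshold~\cite{lu} is a degree, and a cost, of $(2-N^{-2/d}+o(1))^{d/2}$. In the dense setting described above, restarts lower this to about $e^{0.243d}$. Lu's matching lower bound holds for every local exploration algorithm and is proved by comparing all adaptive routes, an idea that Lemma~\ref{lem:profile} shares.

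\Paragraph{Pruned and Navigable Graphs}
Indyk and Xu~\cite{ix} prove approximation guarantees for exact Vamana at a cost exponential in the doubling dimension. Ma et al.~\cite{ma} report degree $O(N^{2/3+\varepsilon})$ and logarithmic path length for SNG. Diwan et al.~\cite{diwan} show that navigability can require degree $N^{1/2-\varepsilon}$ on random points in dimension $O(\log N)$. These bounds do not determine the cost at fixed recall.

\section{How Beam Search Scales}

\Paragraph{Setting}
The data consists of $N$ independent uniform points on $\mathbb S^{d-1}$. The query $q$ is a fixed unit vector, the entry is the first data point, and $k=N^{o(1)}$. The \emph{rate} of a quantity $X\ge0$ is
\[
 [X]=X^{2/d}.
\]
We let $d\to\infty$ with $[N]\to\nu\in(1,\infty)$ and $[M]\to m\in[1,\nu]$. Thus $[X]\to x>0$ means $X=N^{\log_\nu x+o(1)}$. We write w.h.p.\ for ``with probability $1-o(1)$.'' The \emph{height} of a point is $h(y)=\ip yq$. The nearest neighbors of $q$ lie near the \emph{summit} height $z=\sqrt{1-1/\nu}$.

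\Paragraph{Edge Length}
Pruning and the cap each limit how small the inner product along an edge can be. Let
\[
 \Lambda_\alpha(x)=\frac{1-x}{\alpha^2}\Bigl(2-\frac1{\alpha^2(1+x)}\Bigr).
\]
This is strictly decreasing on $[0,1]$ for finite $\alpha$, and $\Lambda_\infty=0$. Put
\begin{gather*}
 \kp=\min\{x\in[0,1]:\nu\Lambda_\alpha(x)\le1\},\quad \kc=\sqrt{1-m/\nu},\\
 \kappa=\max\{\kp,\kc\},\qquad D=\nu(1-\kappa^2).
\end{gather*}
For $\alpha=1$, the value $\kp$ solves $2x^2=z^2(1+x)$ and equals
\begin{equation}\label{eq:ks}
 \ks=\tfrac14\bigl(z^2+z\sqrt{z^2+8}\bigr)\in(z^2,z).
\end{equation}
An index is \emph{admissible} if $\alpha=1$, with any $M$, or if $\kc>\max\{\kp,z^2\}$. The second condition says that the cap binds before pruning does and lies below Lu's greedy threshold. In both cases $z^2<\kappa\le z$, and $\kappa=z$ exactly when $m=1$.

\Paragraph{The Exponent}
Define
\[
 w_x(a,b)=\nu\Bigl(1-x^2-\frac{(b-ax)^2}{1-a^2}\Bigr)_+,\qquad w=w_\kappa .
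\]
Informally, $w(a,b)$ is the rate of the expected number of neighbors at height $b$ of a node at height $a$. The \emph{plateau} is the height $p\in[0,z)$ with $w(p,p)=1$, namely
\[
 p^2=\frac{z^2-\kappa^2}{1-2\kappa+z^2}.
\]
It is the analogue of the connectivity threshold in~\cite{ps}. The number of points above it has rate $V=\nu(1-p^2)$. A \emph{chain} is a finite sequence $a_0,\dots,a_j$ in $[p,z]$, with $j\ge0$. For $b\in[p,z]$, let
\[
 \Pi(b)=\sup\Bigl\{\prod_{i=1}^jw(a_{i-1},a_i):\text{chains with }a_0=p,\ a_j=b\Bigr\},
\]
and set
\[
 \tau^*=1/\Pi(z),\qquad c=\log_\nu(D\tau^*).
\]

\begin{theorem}[\textsc{Exact Power Law}]\label{thm:main}
The following hold for every admissible index.
\begin{enumerate}
\item[(a)] W.h.p., every out-degree has rate $D+o(1)$.
\item[(b)] If $[t]\to\tau<\tau^*$, then any traversal w.h.p.\ discovers none of the $k$ nearest neighbors in its first $t$ steps.
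\item[(c)] Let $m>1$. Then $1<\tau^*<V$ and $0<c<1$. If $[L]\to\lambda\in(1,V)$, then w.h.p.\ beam search of width $L$ expands $LN^{o(1)}$ nodes and has $[\dc]=\lambda D+o(1)$. Its recall is w.h.p.\ $0$ if $\lambda<\tau^*$ and w.h.p.\ $1$ if $\lambda>\tau^*$. Hence, at the smallest width whose expected recall meets a fixed target in $(0,1)$, w.h.p.
\[
 \dc=N^{c+o(1)}.
\]
\item[(d)] Let $m=1$, that is, $M=N^{o(1)}$. Then $\tau^*=\nu$, and any traversal needs $N^{1-o(1)}$ distance computations to reach constant expected recall.
\end{enumerate}
\end{theorem}

Part~(c) establishes the Sublinear Power Law of~\cite{source} in this model and identifies its exponent. Part~(d) shows that its sublinearity does not extend to subpolynomial caps.

\section{A Theory of the Plateau}\label{sec:theory}

Best-first search climbs quickly to the plateau and then spreads along it, much like invasion percolation~\cite{invasion}. Each expansion on the plateau leads to the summit with a probability of rate $\Pi(z)$, which explains $\tau^*$. We prove this by studying the chains (Section~\ref{sec:anatomy}), the graph (Section~\ref{sec:graph}), and then the search (Sections~\ref{sec:lower}--\ref{sec:finish}).

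\subsection{Anatomy of the Exponent}\label{sec:anatomy}

Let $G(a,b)=1-a^2-b^2-\kappa^2+2ab\kappa$, so that $(1-a^2)w(a,b)=\nu G(a,b)_+$. We use three rescalings:
\begin{gather*}
 K(a,b)=w(a,b)\sqrt{\tfrac{1-a^2}{1-b^2}},\\
 \Gamma(b)=\Pi(b)\sqrt{\tfrac{1-p^2}{1-b^2}},\qquad
 \Phi(b)=\Pi(b)\tfrac{1-p^2}{1-b^2}.
\end{gather*}
The kernel $K$ is symmetric. By telescoping, $\Gamma(b)$ is the supremum of $\prod K(a_{i-1},a_i)$ over chains from $p$ to $b$. Likewise, $\Phi(b)$ is the supremum of the \emph{reversed} product $\prod w(a_i,a_{i-1})$.

\begin{lemma}[Chains]\label{lem:chains}\leavevmode
\begin{enumerate}
\item[(i)] Let $|a|,|b|\le z$ and $x>z^2$. Where it is positive, $w_x(a,b)$ has $x$-derivative at most $-2\nu(x-z^2)$, and it strictly increases in $a$ while $ax<b$.
\item[(ii)] On $[p,z]^2$ we have $K\le1$, with equality only at $(p,p)$.
\item[(iii)] $\Pi$ is positive, continuous, and strictly decreasing, with $\Pi(p)=1$. Also, $\Gamma$ is nonincreasing. If $m=1$, then $\Phi\equiv1$. If $m>1$, then $\Phi$ is strictly increasing.
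\item[(iv)] For each $\varepsilon>0$ there is $\eta>0$ such that any chain that ends at $b$ and has some $a_i\ge b+\varepsilon$ satisfies
\[
\Pi(a_0)\textstyle\prod_l w(a_{l-1},a_l)\le(1-\eta)\Pi(b).
\]
\item[(v)] Let $m>1$. For $b>p$, let $\pi(b)$ be the largest $a\in[p,z]$ with $\Pi(a)w(a,b)=\Pi(b)$. Then $\pi(b)<b$, and iterating $\pi$ reaches $p$ in finitely many steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from
\[
 \partial_xw_x=\frac{2\nu(ab-x)}{1-a^2},\qquad
 \partial_aw_x=\frac{2\nu(b-ax)(x-ab)}{(1-a^2)^2}.
\]
For (ii), note that $G=(1-b^2)(1-\kappa^2)-(a-b\kappa)^2$. If $0\le a\le b$, $b>0$, and $K>0$, then
\begin{equation}\label{eq:dK}
 \partial_b\log K=\frac b{1-b^2}-\frac{2(b-a\kappa)}{G}
 \le\frac b{1-b^2}\Bigl(1-\frac2{1+\kappa}\Bigr)<0 .
\end{equation}
Moreover, $K(a,a)=w(a,a)$ strictly decreases in $a\ge0$ while it is positive. This proves (ii). It also gives $\Pi\le1$ and $\Pi(p)=1$.

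Since $\Pi(b)=\sup_a\Pi(a)w(a,b)$ and $w$ is Lipschitz, $\Pi$ is Lipschitz. Given a chain from $p$ to $b'>b$, replace its first element above $b$ by $b$ and drop the rest. By \eqref{eq:dK} and (ii), its $K$-product does not decrease. So $\Gamma$ is nonincreasing. Part (iv) follows, because $\Gamma(a_0)\prod K\le\Gamma(a_i)K(a_i,a_{i+1})\le(1-\eta)\Gamma(b)$.

Next, $w(a,b)\le D$, with equality at $b=a\kappa$. If $m=1$, then $D=1$ and $p=0$, so $\Phi\le1$. The reversed chains $b,b\kappa,\dots,b\kappa^j,0$ have products tending to $1$, so $\Phi\equiv1$. If $m>1$ and $b>p$, multiply $b$ by $\kappa$ repeatedly until reaching $a$ with $a\kappa\le p<a$, and then step to $p$. Each factor is $D>1$, except for the last, which is $w(a,p)>w(p,p)=1$. Hence $\Phi(b)>1$. In both cases $\Pi$ is positive, and so it is strictly decreasing.

For (v), any $a\ge b$ has $\Gamma(a)K(a,b)<\Gamma(b)$, so $\pi(b)<b$. By symmetry and \eqref{eq:dK}, $\partial_aK<0$ near $(p,p)$. Thus, for $p<a<b\le p+\varepsilon_0$ with $\varepsilon_0$ small, we have $\Gamma(a)K(a,b)<K(p,b)$, and so $\pi(b)=p$. Applying $\pi$ to any $b>p+\varepsilon_0$ multiplies $\Gamma$ by at least a fixed factor above $1$. As $0<\Gamma\le1$, this happens only finitely often. In particular, a finite increasing chain attains $\Pi(b)$.

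It remains to show that $\Phi$ is strictly increasing when $m>1$. We claim that if a $j$-step chain from $p$ to $b$ has reversed product $R>0$, then $\Phi(b')>R$ for all $b'>b$. The case $j=0$ was shown above. Let $j\ge1$. If $b'\kappa\le a_{j-1}$, then $w(b',a_{j-1})>w(b,a_{j-1})$ by (i). Otherwise, induction gives
\[
\Phi(b')\ge D\,\Phi(b'\kappa)>DR/w(b,a_{j-1})\ge R.\qedhere
\]
\end{proof}

By (i), $D(1-p^2)/(1-p^2\kappa^2)=w(p\kappa,p)\le1$. Together with the definition of $\Phi$, this gives
\begin{equation}\label{eq:VD}
 VD\le\nu(1-p^2\kappa^2),\qquad \tau^*=V/\Phi(z).
\end{equation}
Hence $1<\tau^*<V$ and $0<c<1$ when $m>1$, and $\tau^*=V=\nu$ when $m=1$.

\subsection{The Pruned Graph}\label{sec:graph}

\Paragraph{Conventions}
Rates multiply, and a sum of $\mathrm{poly}(d)$ terms has the rate of its largest term, up to $o(1)$. By Markov's inequality, $\mathrm{poly}(d)$ nonnegative random variables w.h.p.\ all have rate at most that of their means, up to $o(1)$. A statement that holds w.h.p.\ for every fixed error also holds for some error $o(1)$. Heights within $o(1)$ of $[p,z]$ are rounded into that interval when needed.

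\Paragraph{Bands and Wedges}
Let $\sigma$ denote the uniform probability measure on a sphere. A spherical cap $\{y:\ip ye\ge g\}$ with $0\le g\le1$ has measure of rate $1-g^2+o(1)$. The \emph{band} $B_b=\{y:b\le h(y)<b+1/d\}$ has measure of rate $1-b^2+o(1)$. The \emph{direction} $\hat y\in\mathbb S^{d-2}$ is the normalized component of $y$ orthogonal to $q$. For uniform $y$, it is uniform and independent of $h(y)$.

If $h(u)=a$ and $h(y)=b$, then $\ip uy\ge x$ is equivalent to
\[
 \ip{\hat u}{\hat y}\ge g_x(a,b):=\frac{x-ab}{\sqrt{(1-a^2)(1-b^2)}},
\]
and $w_x(a,b)=\nu(1-b^2)(1-g_x(a,b)^2)_+$. So the \emph{wedge} $W_x(u,b)=\{y\in B_b:\ip uy\ge x\}$ obeys the familiar estimate (cf.~\cite{bdgl})
\begin{equation}\label{eq:wedge}
 [N\sigma(W_x(u,b))]=w_x(h(u),b)+o(1),
\end{equation}
uniformly over $|h(u)|,|b|\le z+o(1)$ and $x\ge z^2+\Omega(1)$.

\Paragraph{Standard Tools}
We use three known facts.

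(F1) \emph{Sampling.} W.h.p., every intersection $S$ of at most four half-spaces holds between $N\sigma(S)/2-d^3$ and $2N\sigma(S)+d^3$ data points. This is the relative Vapnik--Chervonenkis inequality~\cite{bbl} for a class of dimension $O(d)$. By union bounds, w.h.p.\ all data points have $|h|\le z+o(1)$, and all pairwise distances are at least $\zeta=1/(2\nu)$. In particular, the $k$ nearest neighbors have height $z+o(1)$.

(F2) \emph{Isoperimetry.} Among sets of a given measure, spherical caps have the smallest geodesic $\delta$-neighborhoods~\cite{ledoux}. Hence, for fixed small $\delta$, the neighborhood $S^\delta$ of a nonempty set $S$ has
\[
[\sigma(S^\delta)]\ge\min\{1,[\sigma(S)]+\sin^2\delta\}-o(1).
\]
If $[\sigma(S)]\to1$, then $[1-\sigma(S^\delta)]\le\cos^2\delta+o(1)$.

(F3) \emph{Poisson kernels.} For $0\le g<1$, the function $\Po_g(\xi,\xi')=(1-g^2)|\xi-g\xi'|^{-(d-1)}$ is a symmetric Markov kernel on $\mathbb S^{d-2}$. It multiplies spherical harmonics of degree $l$ by $g^l$, so $\Po_g\Po_{g'}=\Po_{gg'}$~\cite{abr}. Directly from the formula,
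\[
 \Po_g\le(1-g)^{-(d-1)},\qquad
 \mathbf 1\{\ip\xi{\xi'}\ge g\}\le(1-g^2)^{(d-3)/2}\,\Po_g(\xi,\xi').
\]

\Paragraph{Revealing the Data}
We expand a node $u$ by sweeping a growing ball around it. A location is \emph{inspected} if, when the sweep reaches it, $u$ has kept fewer than $M$ points and none of them occludes it. A data point is kept exactly when its location is inspected. Let $\A$ be the set of locations inspected so far, and let $\A_t$ be its value after $t$ steps.

\begin{lemma}[Exposure]\label{lem:exposure}
Given the history of a traversal, the undiscovered points are independent and uniform outside $\A$. Moreover:
\begin{enumerate}
\item[(a)] Halt the traversal if $\sigma(\A)$ reaches $1/2$. Let $f(y)\ge0$ be determined by $y$ and the history before $y$ is first inspected. Then $\E\sum_vf(v)\le2N\,\E\int_\A f\,d\sigma$, where $v$ ranges over the nodes discovered by sweeps.
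\item[(b)] Fix a set $S$. With probability at least $1-e^{-d^2}$, whenever at most $N/2$ nodes have been discovered, at least $N\sigma(\A\cap S)/4-d^2$ of them lie in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only kept points occlude or count toward $M$. Moving the undiscovered points to arbitrary locations outside $\A$ therefore leaves the history unchanged, which proves the first claim. So, when $n$ nodes are known, discoveries occur with intensity $(N-n)/(1-\sigma(\A))$ per unit of newly inspected measure.

In (a), this intensity is at most $2N$, and we apply the compensation formula for point processes~\cite{bremaud}. In (b), it is at least $N/2$. If $Y$ counts discoveries in $S$ by sweeps and $C$ is its integrated intensity, then $\exp((1-e^{-1})C-Y)$ is a supermartingale. It ever exceeds $e^{d^2}$ with probability at most $e^{-d^2}$.
\end{proof}

\Paragraph{The Effect of Pruning}
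Among exponentially many nodes, some have a close neighbor that occludes an entire wedge. The next lemma shows that such a neighbor must differ noticeably in height.

\begin{lemma}[Occlusion]\label{lem:occlusion}
There is $\gamma>0$ such that, for every $x_0>\max\{\kp,(\kappa+z^2)/2\}$, some $\eta>0$ has the following property. Condition on a node $u$ and measure heights along a unit vector $e$, which may depend on $u$. Let $a=\ip ue$, $|a|,|b|\le z+o(1)$, and $x_0\le x<1$. Let $O_x(u,b)$ be the part of $W_x(u,b)$ occluded at $u$ by data points $r$ with
\begin{equation}\label{eq:mild}
 |r-u|\ge\zeta,\qquad (b-ax)\ip{r-u}e\le\gamma .
\end{equation}
Then, with probability at least $1-e^{-d^2}$,
\[
 [N\sigma(O_x(u,b))]\le(1-\eta)w_x(a,b)+o(1).
\]
\end{lemma}

\begin{proof}
Put $\theta=(\kappa-z^2)/2$, $\gamma=\theta\zeta^2/8$, and $\delta=\gamma/4$. By Lemma~\ref{lem:chains}(i) and $w_x\le\nu$, we have $w_{x+\delta}\le(1-2\theta\delta)w_x+o(1)$. So it suffices to treat $W'=W_x(u,b)\setminus W_{x+\delta}(u,b)$. Let $f(r)$ be the fraction of $W'$ that $r$ occludes if $r$ obeys \eqref{eq:mild}, and let $f(r)=0$ otherwise.

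Write $y\in W'$ as $(su+s'e)/(1-a^2)+y^\perp$, with $y^\perp$ orthogonal to $u$ and $e$. Here $s=\ip yu-a\ip ye\ge\theta-o(1)$, and $s'=\ip ye-a\ip yu$ is within $2\delta$ of $b-ax$. Under \eqref{eq:mild},
\[
 \ip{su+s'e}{r-u}\le-(\theta-o(1))\zeta^2/2+\gamma+4\delta\le-\gamma .
\]
Occlusion requires $\ip y{r-u}>0$, and hence $\ip{y^\perp}r>\gamma$. Since $y^\perp$ has a uniform direction, $[f(r)]\le1-\gamma^2+o(1)$.

Now fix $y$ with $\ip uy=x_1\ge x_0$. An occluder of $y$ has $\ip ru\ge x_1$ and $\ip ry\ge x_2:=1-(1-x_1)/\alpha^2$. Let $\bar r$ be the vector in the span of $u$ and $y$ for which both are equalities. It is a nonnegative combination of $u$ and $y$, because $x_1\ge x_1x_2$ and $x_2\ge x_1^2$. So all occluders lie in the spherical cap $\ip r{\bar r}\ge|\bar r|^2$, whose measure has rate
\[
 1-|\bar r|^2=\frac{(1-x_2)(1+x_2-2x_1^2)}{1-x_1^2}=\Lambda_\alpha(x_1).
\]
Therefore $[\E\sum_rf(r)]\le\nu\Lambda_\alpha(x_0)+o(1)$, and $\nu\Lambda_\alpha(x_0)<1$.

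Thus both $\sup f$ and $\E\sum_rf(r)$ are at most $\rho^2$ for some $\rho=e^{-\Omega(d)}$. By independence, $\E\exp(\sum_rf(r)/\rho^2)\le e^{e-1}$. So $\sum_rf(r)>\rho$ has probability at most $e^{2-1/\rho}$.
\end{proof}

When $m>1$, (F1) shows that no sweep reaches the cap $M$ at inner products above a fixed $x>\kappa$, since $\nu(1-x^2)<D\le m$. We use this repeatedly.

\begin{lemma}[Progress and Degree]\label{lem:graph}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] Fix $a\in(0,p)$. For every node $u$ and unit vector $e$ with $\ip ue\le a$, some out-neighbor $r$ of $u$ has $\ip ru>\kappa$ and $\angle(r,e)\le\angle(u,e)-\Omega(1)$.
\item[(b)] Every edge has inner product at least $\kappa-o(1)$, and every out-degree has rate $D+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Pick $a'\in(a,p)$. Since $w(a',a')>1$, there are $x>\kappa$ and $b\in(a',\min\{a'+\gamma,z\})$ with $w_x(a',b)>1$. First let $e$ belong to a fixed $1/d$-net, with $\ip ue\le a'$. Let $e'$ be the point on the shortest arc from $u$ to $e$ with $\ip u{e'}=a'$, and measure heights along $e'$.

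Start a traversal at $u$ and sweep down to inner product $x$. Suppose that no kept point has height at least $b$. Then every kept point obeys \eqref{eq:mild}, so $W_x(u,b)\setminus O_x(u,b)$ has been inspected. By \eqref{eq:wedge} and Lemmas~\ref{lem:occlusion} and~\ref{lem:exposure}(b), this set contains a kept point, which is a contradiction. So some kept $r$ has $\ip r{e'}\ge b$, and the triangle inequality gives
\[
\angle(r,e)\le\angle(u,e)-\arccos a'+\arccos b.
\]
A union bound covers all $e^{O(d\log d)}$ pairs $(u,e)$. Passing from the net to arbitrary $e$ costs $O(1/d)$.

(b) Fix $x$ with $\max\{\kp,(\kappa+z^2)/2\}<x<z$. Apply Lemma~\ref{lem:occlusion} with $e\perp u$ and $b=0$, so that the second condition in \eqref{eq:mild} always holds. By Lemma~\ref{lem:exposure}(b), when its sweep reaches $x$, each node has either kept $M$ points or kept a number of rate at least $\nu(1-x^2)-o(1)$.

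If $\kc>\kp$, take $x<\kappa$. Then $\nu(1-x^2)>m$, so the first alternative holds, and letting $x\uparrow\kappa$ proves (b). Otherwise $\alpha=1$ and $\kappa=\ks$. Letting $x\downarrow\kappa$ gives the lower bound on degrees. In this case $w(\kappa,\kappa)=\nu\Lambda_1(\kappa)=1$, so $p=\kappa$. By (a) with $e=v$, every $v$ with $\ip uv\le\kappa-\varepsilon$ is occluded by a kept point. This bounds the edges, and (F1) then bounds the degrees from above.
\end{proof}

This proves Theorem~\ref{thm:main}(a).

\subsection{Lower Bound}\label{sec:lower}

From now on, we consider at most $t_{\max}$ steps, where $\lim[t_{\max}]<V$. We \emph{truncate} the traversal as follows. Each sweep ends at inner product $\kappa-o(1)$. The traversal halts if $\sigma(\A)$ reaches $1/2$ or if it meets a point with $|h|>z+o(1)$, which is then not counted. Lemma~\ref{lem:exposure} still applies.

W.h.p., truncation does not change which nodes are discovered or expanded. Indeed, Lemma~\ref{lem:graph}(b) and \eqref{eq:VD} show that only $o(N)$ nodes are discovered, and Lemma~\ref{lem:exposure}(b) then gives $\sigma(\A)=o(1)$.

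\begin{lemma}[Height Profile]\label{lem:profile}
For any traversal and $b\in[p,z]$, the number of nodes of height at least $b-o(1)$ discovered in $t$ steps has rate at most $[t]\Pi(b)+o(1)$. This holds in expectation, and w.h.p.\ for all $b$ and $1\le t\le t_{\max}$ at once.
\end{lemma}

\begin{proof}
Partition the sphere into the \emph{grid bands} $B_b$, $b\in\mathbb Z/d$. Let $n_b$ be the expected number of nodes discovered in $B_b$. Fix $\varepsilon>0$, and let $b\ge p-o(1)$.

By Lemma~\ref{lem:exposure}(a) and \eqref{eq:wedge}, an expansion at height $a$ contributes rate at most $w(a,b)+o(1)$ to $n_b$. For $a\le p+\varepsilon$, Lemma~\ref{lem:chains}(i) bounds this by $w(p,b)+O(\varepsilon)\le\Pi(b)+O(\varepsilon)$. The entry and each restart contribute rate at most $1-b^2$, which is at most $\Pi(b)$ because $\Phi\ge1$. Hence
\[
 [n_b]\le\max\Bigl\{[t]\bigl(\Pi(b)+O(\varepsilon)\bigr),\ \max_{a\ge p+\varepsilon}[n_a]\,w(a,b)\Bigr\}+o(1).
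\]
Substitute this inequality into itself $J$ times. The $w$-product along a chain is at most $\sqrt\nu$ times its $K$-product. Also, $K(a,\cdot)\le1-\eta$ for $a\ge p+\varepsilon$, with $\eta=\eta(\varepsilon)>0$. Using $\Pi(a)w(a,b)\le\Pi(b)$ and $n_a\le N$, we obtain
\[
 [n_b]\le\max\bigl\{[t]\Pi(b)+O(\varepsilon),\ \nu^{3/2}(1-\eta)^J\bigr\}+o(1),
\]
where the constant in $O(\varepsilon)$ does not depend on $J$. Let $J\to\infty$ and then $\varepsilon\to0$, and sum over bands using that $\Pi$ decreases. Markov's inequality over the $O(d)$ bands and the $O(d)$ dyadic values of $t$ gives the last claim.
\end{proof}

If $\tau\Pi(z)<1$, the number of discovered nodes of height $z-o(1)$ or more has rate below $1$, so it is zero. This proves Theorem~\ref{thm:main}(b). Part~(d) follows, since a traversal takes at most $2\,\dc$ steps.

\subsection{Upper Bound}\label{sec:upper}

Let $m>1$. We show that best-first search attains the profile of Lemma~\ref{lem:profile}. For a set $Z$ of nodes, write
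\[
 U_x=\bigcup_{u\in Z}W_x(u,b),\qquad \Sigma_x=\sum_{u\in Z}N\sigma(W_x(u,b)).
\]
For $a\ge p$, let $Q(a,b)$ be the maximum of $\Pi(a')w(a',b)$ over $a'\in[a+\gamma/2,z]$, or $0$ if this interval is empty. It is continuous in $b$. By Lemma~\ref{lem:chains}(iv), the definition of $\pi$, and $w\le D$, respectively,
\begin{equation}\label{eq:Q}
 Q(p,p)<1,\qquad Q(\pi(b),b)<\Pi(b),\qquad \sup_bQ(p,b)<D .
\end{equation}

\begin{lemma}[Inspected Wedges]\label{lem:inspect}
For each $x_0>\kappa$ there is $\eta>0$ with the following property. Fix $x\in[x_0,1)$, $a\ge p$, and $O(d)$ values of $b\in[0,z+o(1)]$. W.h.p., for each such $b$, each $t\le t_{\max}$, and each set $Z$ of nodes expanded by step $t$ with nonnegative heights in $[a-\gamma/2,b/x]$,
\[
 [N\sigma(U_x\setminus\A_t)]\le\max\{(1-\eta)[\Sigma_x],\ [t]\,Q(a,b)\}+o(1).
\]
\end{lemma}

\begin{proof}
Let $u\in Z$ and $y\in W_x(u,b)\setminus\A_t$. Some point $r$ kept by $u$ occludes $y$. If $r$ obeys \eqref{eq:mild} with $e=q$, then $y\in O_x(u,b)$. Lemma~\ref{lem:occlusion}, applied to all nodes and summed band by band, bounds these sets by the first term.

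Otherwise $h(r)>h(u)+\gamma\ge a+\gamma/2$, since $0\le b-xh(u)\le1$. The node $r$ is discovered, and it is closer to $y$ than $u$ is, so $y\in W_x(r,b)$. Lemma~\ref{lem:profile}, \eqref{eq:wedge}, and $w_x\le w$ bound these wedges by the second term.
\end{proof}

\Paragraph{Staying on the Plateau}
We first rule out that the search exhausts a small pocket of the plateau and falls back down.

\begin{lemma}[Plateau]\label{lem:plateau}
W.h.p., best-first search lasts at least $t_{\max}$ steps, and every node it expands between steps $d$ and $t_{\max}$ has height at least $p-o(1)$.
\end{lemma}

\begin{proof}
Fix $b\in(0,p)$, and let $x\in(\kappa,z)$ solve $w_x(b,b)=1$. As $b\uparrow p$, we have $x\downarrow\kappa$. Take $b$ so close to $p$ that $b>p-\gamma/2$, $b/x>p$, and $Q(p,b)<1$. Parts (i) and (ii) of Lemma~\ref{lem:chains}, with $(x,b)$ in place of $(\kappa,p)$, show that for $a\in[b,z]$,
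\begin{equation}\label{eq:crit}
 w_x(b,a)\le1,\qquad\text{and}\qquad w_x(a,b)\ge1\ \text{ if }a\le b/x .
\end{equation}

By Lemma~\ref{lem:graph}(a), the search gains a constant angle per step until it first expands a node of height at least $b$, at some step $t_0=O(1)$. Suppose that after some step $t\in[t_0,t_{\max}]$, all discovered nodes of height at least $b$ have been expanded. Take the first such $t$, so that steps $t_0,\dots,t$ all expand nodes of height at least $b$.

Let $Z$ consist of the expanded nodes with heights in $[b,b/x]$. By Lemma~\ref{lem:profile}, at most $te^{-\Omega(d)}$ discovered nodes are higher, so $|Z|\ge t/(2t_0)$. By \eqref{eq:crit}, $[\Sigma_x]\ge[t]-o(1)$. By \eqref{eq:crit} and (F1), each location in $B_b$ lies in only $e^{o(d)}$ of the wedges. Hence $[N\sigma(U_x)]=[\Sigma_x]+o(1)$.

Let $\eta$ be given by Lemma~\ref{lem:inspect} for $x_0=(\kappa+x)/2$. Choose $\delta$ small relative to $\eta$, with $x'=x-2\delta\ge x_0$. The set $U_{x'}$ contains every point of $B_b$ whose direction is within $\delta$ of a direction of $U_x$. By (F2),
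\[
 [N\sigma(U_{x'})]\ge\min\{\nu(1-b^2),\ [\Sigma_x]+\sin^2\delta\}-o(1).
\]
As $\nu(1-b^2)>V$, this exceeds $[t]$ by a constant. On the other hand, $[\Sigma_{x'}]\le[\Sigma_x]+O(\delta)$, so Lemma~\ref{lem:inspect} with $a=p$ gives
\[
[N\sigma(U_{x'}\setminus\A_t)]\le[\Sigma_x]-\Omega(1).
\]
Since $U_{x'}\supseteq U_x$, most of $U_{x'}$ has been inspected. By Lemma~\ref{lem:exposure}(b), more than $t$ nodes have been discovered in $B_b$. They cannot all have been expanded, which is a contradiction. Finally, let $b\uparrow p$.
\end{proof}

\Paragraph{Spreading Out}
If the expanded nodes were clustered, their wedges would overlap and could miss the nearest neighbors. We exclude this by a second-moment argument along the tree of discoveries.

\begin{lemma}[Spreading]\label{lem:spread}
Let $[t]\to\tau\in(1,V)$, $a\in[p,z]$, and $\mu=\tau\Pi(a)$. Let $Z$ be a random set of nodes discovered in $t$ steps of best-first search. Suppose that w.h.p.\ they have height $a+o(1)$ and $[|Z|]\ge\mu-o(1)$. Then, for fixed $x>\kappa$ and $b\in[0,z]$, w.h.p.
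\[
 [N\sigma(U_x)]\ge\min\{\nu(1-b^2),\ \mu\,w_x(a,b)\}-o(1).
\]
\end{lemma}

\begin{proof}
We may assume $g_x(a,b)<1$. Fix $g\in(g_x(a,b),1)$. For a direction $\xi$, let $C_\xi=\{\xi':\ip\xi{\xi'}\ge g\}$, and let $\beta=\sigma(C_\xi)$. It suffices to prove
\begin{equation}\label{eq:cover}
 \Bigl[\sigma\Bigl(\bigcup_{v\in Z}C_{\hat v}\Bigr)\Bigr]\ge\min\{1,\mu[\beta]\}-o(1),
\end{equation}
and then to let $g\downarrow g_x(a,b)$.

\emph{Step 1: lineages.} The \emph{parent} of a node is the node whose expansion discovered it. Fix an integer $j$. Discard from $Z$ each node for which one of its $j$ nearest ancestors was expanded in the first $d$ steps. Consider the nearest such ancestor. By Lemma~\ref{lem:plateau}, the lineage from its child onward stays at height at least $p-o(1)$. That child was discovered within $d$ steps, and $[d]\to1$. By Lemmas~\ref{lem:profile} and~\ref{lem:exposure}(a), the expected number of such lineages ending at height $a+o(1)$ has rate at most $\Pi(a)+o(1)$. Since $\Pi(a)<\mu$, the loss is negligible.

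Each remaining node has a \emph{type} $(a_0,\dots,a_j)$, which lists the grid bands of its $j$ nearest ancestors, oldest first, followed by its own. Here $a_i\ge p-o(1)$ and $a_j=a+o(1)$. For a given type, let $Z_0$ be the set of all discovered nodes in band $a_0$. Let $Z_i$ be the set of discovered nodes in band $a_i$ whose parent is in $Z_{i-1}$. Put $R_i=\prod_{l>i}w(a_{l-1},a_l)$. Then
\[
 [\E|Z_j|]\le\tau\Pi(a_0)R_0+o(1),\qquad \tau\Pi(a_i)R_i\le\mu+o(1).
\]
There are $\mathrm{poly}(d)$ types, so some type has $[|Z\cap Z_j|]\ge\mu-o(1)$. By Markov's inequality, w.h.p.\ this type is \emph{tight}, meaning that $\Pi(a_0)R_0\ge\Pi(a)-o(1)$. Tightness is a deterministic property of a type.

For a tight type, Lemma~\ref{lem:chains}(iv) gives $a_i\le a+o(1)$ for all $i$. Together with $K\le1$, this implies $R_i\le1+o(1)$. Tightness also gives $K(a_{i-1},a_i)\ge\Gamma(z)-o(1)$. A node of $Z_i$ and its parent have directions with inner product at least $g_i=g_\kappa(a_{i-1},a_i)-o(1)$. Since $K\le\nu(1-g_\kappa^2)_+$, we get $0<g_i\le\bar g$ for a constant $\bar g<1$ that does not depend on $j$.

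\emph{Step 2: pairs.} Fix a tight type. Also halt the search, without counting the last node, if a band count would exceed the bound of Lemma~\ref{lem:profile} for $t$ steps. W.h.p.\ this has no effect, and now $[|Z_i|]\le\tau\Pi(a_i)+o(1)$ holds surely.

Let $F(\xi,\xi')=\sigma(C_\xi\cap C_{\xi'})/\beta$. Then $0\le F\le1$, and $F$ integrates to $\beta$ in either argument. Let $F_{i,i'}$ be obtained from $F$ by applying $\Po_{g_{i+1}}\cdots\Po_{g_j}$ in the first argument and $\Po_{g_{i'+1}}\cdots\Po_{g_j}$ in the second. By (F3),
\[
 F_{i,i'}\le1,\qquad F_{0,i'},\ F_{i,0}\le\beta\,(1-\bar g^{\,j})^{-(d-1)}.
\]
Define $E_{i,i'}=\E\sum_{v\in Z_i,\,v'\in Z_{i'}}F_{i,i'}(\hat v,\hat v')$. We claim that, for $i,i'\ge1$,
\begin{equation}\label{eq:rec}
 E_{i,i'}\le\E|Z_i|+A_iE_{i-1,i'}+A_{i'}E_{i,i'-1},
\end{equation}
where $A_i=2N\sigma(B_{a_i})(1-g_i^2)^{(d-3)/2}$ has rate $w(a_{i-1},a_i)+o(1)$.

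The first term covers the pairs with $v=v'$. For the pairs in which $v$ is discovered after $v'$, use Lemma~\ref{lem:exposure}(a). If $y\in B_{a_i}$ is first inspected by some $u\in Z_{i-1}$, let $f(y)$ be the sum of $F_{i,i'}(\hat y,\hat v')$ over the nodes $v'\in Z_{i'}$ discovered so far. Otherwise let $f(y)=0$. The contribution of these pairs is then at most
\[
 2N\sigma(B_{a_i})\,\E\sum_{u\in Z_{i-1}}\sum_{v'\in Z_{i'}}
 \int_{\ip{\hat u}\xi\ge g_i}F_{i,i'}(\xi,\hat v')\,d\sigma(\xi).
\]
By (F3), this is at most $A_iE_{i-1,i'}$. The opposite order is symmetric, which proves \eqref{eq:rec}.

Unroll \eqref{eq:rec} from $(j,j)$ until one index reaches $0$. The number of terms depends only on $j$. Up to $o(1)$, a term coming from $\E|Z_i|$ has rate at most $\tau\Pi(a_i)R_iR_{i'}\le\mu$. A term coming from $E_{0,i'}$ has rate at most
\[
\tau\Pi(a_0)R_0\cdot\tau\Pi(a_{i'})R_{i'}\cdot[\beta](1-\bar g^{\,j})^{-2},
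\]
and $E_{i,0}$ is symmetric. Therefore
\[
 [E_{j,j}]\le\max\{\mu,\ \mu^2[\beta](1-\bar g^{\,j})^{-2}\}+o(1).
\]

\emph{Step 3: coverage.} W.h.p., the same bound holds for the pair sums of all tight types at once. For the type found in Step~1, the Cauchy--Schwarz inequality gives
\[
 \sigma\Bigl(\bigcup_{v\in Z\cap Z_j}C_{\hat v}\Bigr)\ge\frac{\beta\,|Z\cap Z_j|^2}{\sum_{v,v'\in Z_j}F(\hat v,\hat v')}.
\]
The right side has rate at least $\min\{\mu[\beta],(1-\bar g^{\,j})^2\}-o(1)$. Letting $j\to\infty$ proves \eqref{eq:cover}.
\end{proof}

\Paragraph{Climbing}
We now follow an optimal chain upward, one step at a time.

\begin{lemma}[Climbing]\label{lem:climb}
Let $[t]\to\tau\in(1,V)$, and let $b\in[p,z]$ satisfy $\tau\Pi(b)>1$ and $\tau\Phi(b)\le V$. W.h.p., the number of nodes of height $b+o(1)$ that best-first search expands in $t$ steps has rate $\tau\Pi(b)+o(1)$.
\end{lemma}

\begin{proof}
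The upper bound is Lemma~\ref{lem:profile}. For $b=p$, Lemmas~\ref{lem:profile} and~\ref{lem:plateau} show that at least $t/2$ expanded nodes have height $p+o(1)$.

For $b>p$, we use induction along $\pi$, which terminates by Lemma~\ref{lem:chains}(v). Both hypotheses pass to $a=\pi(b)$ by monotonicity. Let $Z$ be the set that the lemma provides for $a$ and $\lfloor t/2\rfloor$ steps. The hypothesis on $\Phi$ says that $\tau\Pi(b)\le\nu(1-b^2)$. So Lemma~\ref{lem:spread} shows that $N\sigma(U_x)$ and $\Sigma_x$ both have rate $\tau\Pi(a)w_x(a,b)+o(1)$.

As $x\downarrow\kappa$, this value tends to $\tau\Pi(b)$, which exceeds both $1$ and $\tau Q(a,b)$ by \eqref{eq:Q}. For $x$ close to $\kappa$, Lemma~\ref{lem:inspect} thus shows that most of $U_x$ is inspected. By Lemma~\ref{lem:exposure}(b), letting $x\downarrow\kappa$, the number of nodes discovered in $B_b$ by step $t/2$ has rate at least $\tau\Pi(b)-o(1)$. All of them are expanded by step $t$. Otherwise the last $t/2$ steps would all expand nodes of height at least $b$, contradicting Lemma~\ref{lem:profile}.
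\end{proof}

\subsection{Cost and Recall of Beam Search}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $T$ be the number of nodes that beam search expands. All statements below hold w.h.p.

\emph{Expansions.} Lemma~\ref{lem:plateau} and the stopping rule give $T\ge L$. Now let $[t]\to\tau\in(\lambda,V)$. Choose $b>p$ so close to $p$ that $\tau\Pi(b)>\lambda$ and $\tau\Phi(b)\le V$. By Lemma~\ref{lem:climb}, after $t$ steps best-first search has discovered more than $L$ nodes above height $(p+b)/2$. By Lemma~\ref{lem:profile}, one of its next $t$ steps expands a node below that height. Beam search stops before that step, so $T\le2t$. Letting $\tau\downarrow\lambda$ gives $[T]=\lambda+o(1)$.

\emph{Distance computations.} Part~(a) gives $[\dc]\le\lambda D+o(1)$. For the converse, let $Z$ be the set from Lemma~\ref{lem:climb} for height $p$ and $t=L$. Take $x>\kappa$ and $b>px$. As $(x,b)\to(\kappa,p\kappa)$, the value $\lambda w_x(p,b)$ tends to $\lambda D$. By \eqref{eq:VD} and \eqref{eq:Q}, it eventually lies below $\nu(1-b^2)$ and above both $1$ and $\lambda Q(p,b)$. Lemmas~\ref{lem:spread}, \ref{lem:inspect}, and~\ref{lem:exposure}(b) then give $[\dc]\ge\lambda w_x(p,b)-o(1)$. Passing to the limit gives $[\dc]\ge\lambda D-o(1)$.

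\emph{Recall.} If $\lambda<\tau^*$, the recall is $0$ by part~(b) and the bound on $T$. Let $\lambda>\tau^*$ and $a=\pi(z)$. By \eqref{eq:VD} and \eqref{eq:Q}, we have $\tau^*\Phi(a)<V$ and $\tau^*Q(a,z)<1$. Fix $\tau\in(\tau^*,\lambda)$ for which both inequalities still hold, and let $[t]\to\tau$. Since $\tau\Pi(a)>1$, Lemma~\ref{lem:climb} provides a set $Z$ at height $a$.

Choose $x>\kappa$ with $\tau\Pi(a)w_x(a,z)=1$. Since $\nu(1-z^2)=1$, Lemma~\ref{lem:spread} with $b=z$ shows that the set of directions of $U_x$ has measure of rate $1-o(1)$. Let $\eta$ be given by Lemma~\ref{lem:inspect} for $x_0=(\kappa+x)/2$, and let $x'=x-2\delta\ge x_0$. For every grid band with $b=z+o(1)$, (F2) and Lemma~\ref{lem:inspect} give
\begin{align*}
 [N\sigma(B_b\setminus U_{x'})]&\le\cos^2\delta+o(1),\\
 [N\sigma(U_{x'}\setminus\A_t)]&\le\max\{(1-\eta)(1+O(\delta)),\ \tau Q(a,z)\}+o(1).
\end{align*}
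For small $\delta$, both bounds are below $1$ by a constant. So the uninspected part of these bands has total measure $o(1/N)$. By Lemma~\ref{lem:exposure}, the bands contain no undiscovered point after $t\le T$ steps. They contain the $k$ nearest neighbors by (F1), so the recall is $1$.

Since recall is monotone in $L$, the smallest width that meets a fixed target has rate $\tau^*+o(1)$. Its cost has rate $\tau^*D+o(1)$.
\end{proof}

\Discussion{1}{The Neighborhood of the Query}
The model of~\cite{source} and the upper bound of~\cite{ps} charge the search for every point in a ball around the query. Here that ball is bounded by the plateau, and its population has rate $V$. By \eqref{eq:VD}, beam search succeeds after expanding a fraction of rate $1/\Phi(z)$ of it, which is polynomially small. Intuitively, many nodes on the plateau lead to the same nearest neighbor, and one of them suffices.

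\Discussion{2}{Scope}
The theorem is asymptotic along $d=\Theta(\log N)$, and the recall target affects only its $o(1)$ term. It does not predict the slopes measured in~\cite{source} at a fixed dimension. It also does not cover the upper layers of HNSW, incremental construction, Vamana without a binding cap, or the regime $d=o(\log N)$. For traversals other than beam search, part~(b) counts steps rather than distinct distance computations.

\section{Cost Modeling}\label{sec:model}

For small caps, chains with several steps are unavoidable. For example, $w(p,z)=0$ when $\nu>2$ and $m$ is close to $1$. Once the index is as dense as the exact SNG, a single step is optimal.

\begin{theorem}[\textsc{Single-Step Ascent}]\label{thm:one}
If $\kappa\le\ks$, then $\Pi(b)=w(p,b)$ for all $b\in[p,z]$.
\end{theorem}

\begin{proof}
We have $w(\kappa,\kappa)=\nu\Lambda_1(\kappa)\ge1$, so $p\ge\kappa$. For $y\in[p,b]$, let $H(y)=K(p,y)K(y,b)$. Where $H>0$,
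\[
 \tfrac12\,\partial_y\log H=\frac y{1-y^2}-\frac{y-p\kappa}{G(p,y)}-\frac{y-b\kappa}{G(y,b)} .
\]
Here $y-p\kappa\ge y(1-\kappa)$, and $y-b\kappa\ge y(1-z)$ because $\kappa\le y$. Also, $G(p,y)\le(1-y^2)(1-\kappa^2)$, and $K\le1$ gives $G(y,b)\le(1-y^2)(1-z^2)$. The right side is therefore at most
\[
 \frac y{1-y^2}\Bigl(1-\frac1{1+\kappa}-\frac1{1+z}\Bigr)<0 .
\]
Since $H$ is continuous, $H(y)\le H(p)=K(p,b)$. So we may repeatedly merge the first two steps of the increasing optimal chain from Lemma~\ref{lem:chains}(v).
\end{proof}

The exact SNG has $p=\kappa=\ks$ and $G(\kappa,z)=(1-z)(1+z-2\kappa^2)$. Substituting these into $c=\log_\nu(D/w(p,z))$ gives its exponent.

\begin{corollary}[\textsc{Cost of the Exact SNG}]\label{cor:sng}
On the exact SNG, beam search at any fixed recall target in $(0,1)$ w.h.p.\ costs $N^{c+o(1)}$, where
\[
 c=\log_\nu\frac{(1-\kappa^2)^2}{(1-z)(1+z-2\kappa^2)},
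\]
$z=\sqrt{1-1/\nu}$, and $\kappa$ is given by \eqref{eq:ks}.
\end{corollary}

\begin{table}[t]
\centering\small
\caption{Exponents of $N$, rounded. The last column is $\log_\nu(2-1/\nu)$, the cost of greedy search that succeeds from every entry~\cite{lu}.}
\label{tab:exp}
\begin{tabular}{ccccc}
\toprule
 & \multicolumn{3}{c}{Beam search on the exact SNG} & Greedy\\
\cmidrule(lr){2-4}
$d/\log_2N$ & Degree & Width & Cost $c$ & Cost\\
\midrule
1 & 0.166 & 0.123 & 0.288 & 0.404\\
2 & 0.239 & 0.183 & 0.422 & 0.585\\
4 & 0.304 & 0.244 & 0.549 & 0.741\\
8 & 0.357 & 0.300 & 0.657 & 0.852\\
\bottomrule
\end{tabular}
\end{table}

\Paragraph{Limiting Cases}
Table~\ref{tab:exp} evaluates the corollary. As $d/\log N$ grows, the degree exponent tends to $1/2$ and $c$ tends to $1$. As $d/\log N$ shrinks, the rate of the cost tends to $64/39\approx1.641$, which is below the value $27/16$ of~\cite{ps}. In the same limit, Theorem~\ref{thm:one} for the nearest-neighbor graph with $m=1.4$ gives a rate of about $1.626\approx e^{2\cdot0.243}$. This agrees numerically with the optimum that Lu~\cite{lu} obtains by restarts in the dense regime.

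\section{Conclusion}
For uniform data in dimension $\Theta(\log N)$, we determined the exponent of beam search on exact and bounded-degree SNG, and on Vamana and nearest-neighbor graphs under an explicit range of caps. The search spends almost all of its steps on a plateau below the nearest neighbors. Its cost is the degree divided by the chance of climbing from there, and this cost is a sublinear power of $N$ exactly when the cap is polynomial. Extending the formula to incremental construction and to nonuniform data remains open.

\end{document}
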